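# Beyond Linear Encoders: When a Weight-Averaged Teacher Is Bias-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust finetuning methods often distill a student from a running average of its own weights. Asadollahzadeh et al. (2026) showed that such a teacher removes the bias of static self-distillation, assuming a linear encoder, a least-squares loss and exact minimization between teacher updates. They left finite-width networks open. We remove all three assumptions. If the smallest singular value of the network Jacobian is at least $\sigma$ and the Jacobian varies by at most $\delta$, least-squares self-distillation of strength $\lambda$ is bias-free whenever $\frac{\lambda}{1+\lambda}\delta\le\sigma/16$. This holds for every averaging schedule with divergent total weight and for any number of gradient steps per teacher update. The condition is sharp up to an absolute constant for every $\lambda$: beyond it, we construct a smooth encoder on which direct finetuning converges but the averaged teacher keeps a fixed bias forever. We also prove convergence for the InfoNCE loss with feature and KL distillation. Finally, for least squares on networks of small curvature, a Beta$(\beta_1,\beta_2)$ teacher leaves a bias and a teacher–student gap of exact order $T^{-\beta_1/(1+\lambda)}$ at horizon $T$.

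## 1. Introduction

Finetuning a model such as CLIP (Radford et al., 2021) can erase the features that made it robust. Distilling from the pretrained model limits the damage, but it also holds the student away from the task solution. TRACER (Asadollahzadeh et al., 2026) replaces this static teacher with a weighted moving average (WMA) of the student's weights. Its main guarantee, Theorem 3.4 of that paper, says that student and teacher then reach the task solution on the span of the finetuning data. The orthogonal part of the weights does not change.

Linearity is central to that proof. For a linear encoder, averaging weights is the same as averaging outputs, so each teacher update brings the teacher's predictions closer to the student's. For a nonlinear encoder the update can push them apart, and the student then passes the error back to the teacher. The proof also uses a least-squares surrogate and solves each subproblem exactly, whereas training uses InfoNCE and one step per teacher update. The authors propose an extension to finite-width networks as an open direction (their Appendix F.3).

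We establish this extension and determine, up to a constant, how much nonlinearity it tolerates. Our contributions are: **(i)** bias-free convergence for nonlinear encoders, under a condition that involves neither the schedule nor the number of inner steps (Theorem 3.3); **(ii)** a counterexample showing that this condition has the correct order for every distillation strength (Theorem 3.4); **(iii)** a convergence theorem for general losses, including InfoNCE with KL distillation (Theorem 3.6); and **(iv)** matching finite-horizon upper and lower bounds on the bias and the teacher–student gap (Theorem 3.7).

## 2. Related Work

Weight-averaged teachers go back to the mean teacher of Tarvainen and Valpola (2017). The closest convergence result is that of Asadollahzadeh et al. (2026), whose main theorem is the linear, exact-minimization case of Theorem 3.3. For nonlinear models, Klochkov (2025) shows that an exponential moving average (EMA) teacher makes training approximate damped natural gradient descent. That result assumes a small weight on the task loss and a bounded time interval, so it does not decide whether the bias disappears. Repeated self-distillation has been analyzed for kernel and linear regression (Mobahi et al., 2020; Borup and Andersen, 2021; Pareek et al., 2024; Lecoiu et al., 2026). Xie et al. (2026) study gradient methods with a fixed teacher. The mismatch between averaging weights and averaging outputs does not arise in those settings.

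Our Jacobian conditions come from the literature on tangent kernels and lazy training (Jacot et al., 2018; Chizat et al., 2019). We follow Oymak and Soltanolkotabi (2019) most closely. They confine plain gradient descent to a ball of the same radius as in Theorem 3.3, using a potential that adds a distance to a residual norm, and our least-squares potential adapts theirs to two coupled models. Bounding path length by the square root of a suboptimality is the classical Łojasiewicz argument. Zhang and Luo (2020) use the optimal value of a subproblem to analyze an averaged anchor, with the penalty in parameter space. Our counterexample shares its rotational mechanism with the spiral example of Tsitsiklis and Van Roy (1997) for temporal-difference learning.

## 3. Theoretical Analysis

### 3.1. Problem Setting and Preliminaries

**Encoders and losses.** Let $f:\mathbb R^P\to\mathcal Z$ be a $C^1$ map from the trainable weights to the embeddings of the finetuning data. Here $\mathcal Z$ is a finite-dimensional Euclidean space, and $J$ denotes the Jacobian of $f$. For student outputs $z$ and teacher outputs $w$, the objective is
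$$
\mathcal E(z,w)=\ell(z)+\lambda\, d(z,w),\qquad \lambda>0,
$$
where the task loss is normalized by $\inf\ell=0$. The *least-squares case* is $\ell(z)=\frac12\|z-y\|^2$ and $d(z,w)=\frac12\|z-w\|^2$, with $y\in\mathcal Z$.

**Definition 3.1 (SD–WMA Run).** Fix a horizon $T\le\infty$, weights $\omega_t\in[0,1]$, step counts $K_t\in\{1,2,\dots,\infty\}$ and a step size $\eta>0$. Student and teacher start at the pretrained weights $\theta_0=\psi_0$. In round $t$, the student starts from $\theta_{t-1}$ and takes $K_t$ steps $\theta^+=\theta-\eta\nabla\mathcal L_t(\theta)$ on
$$
\mathcal L_t(\theta)=\mathcal E\big(f(\theta),f(\psi_{t-1})\big).
$$
The result, or the limit if $K_t=\infty$, is $\theta_t$. The teacher then becomes $\psi_t=(1-\omega_t)\psi_{t-1}+\omega_t\theta_t$. We require $\eta$ to be small enough that every step satisfies
$$
\mathcal L_t(\theta^+)\le\mathcal L_t(\theta)-\tfrac\eta2\|\nabla\mathcal L_t(\theta)\|^2. \tag{1}
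$$

An explicit step size ensuring (1) is given in §A.6. When $K_t=\infty$, existence of the limit is part of our conclusions. An EMA teacher has constant $\omega_t$. A WMA teacher with kernel $\kappa$ has
$$
\omega_t=\frac{\kappa(\tau_t)}{\sum_{j=0}^t\kappa(\tau_j)},\qquad \tau_j=\frac{j+1/2}{T+1}.
$$
These weights depend on $T$, so we give bounds that are uniform over schedules.

**Notation.** We write
$$
a=\frac{\lambda}{1+\lambda},\qquad b=\frac1{1+\lambda},\qquad \Omega_t=\sum_{k=1}^t\omega_k,\qquad \omega_{0|t}=\prod_{k=1}^t(1-\omega_k).
$$
Thus $\omega_{0|t}$ is the mass that the teacher places on $\theta_0$. Put $\ell_0=\ell(f(\theta_0))$ and, in the least-squares case, $r_0=f(\theta_0)-y$. Let $\mathcal B(R)$ be the closed ball of radius $R\le\infty$ about $\theta_0$, and let $\Pi$ be the orthogonal projector onto $\ker J(\theta_0)$. The *path length* of a run is the total length of its gradient steps.

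**Definition 3.2 (Regular Encoder).** For $\sigma>0$, the map $f$ is *$(\sigma,\delta)$-regular* on a ball if, for all $\theta,\theta'$ in the ball and all $v\in\mathcal Z$,
$$
\|J(\theta)^\top v\|\ge\sigma\|v\|,\qquad \|J(\theta)-J(\theta')\|_{\rm op}\le\delta .
$$
We let $B$ denote an upper bound for $\|J\|_{\rm op}$ on the ball, for example $\|J(\theta_0)\|_{\rm op}+\delta$.

### 3.2. Dynamic Self-Distillation with Nonlinear Encoders

**Theorem 3.3 (Bias-Free Convergence for Nonlinear Encoders).** *In the least-squares case, let $f$ be $(\sigma,\delta)$-regular on $\mathcal B(R)$ with $R=4\|r_0\|/\sigma$, and suppose that*
$$
\frac{\lambda}{1+\lambda}\,\delta\le\frac{\sigma}{16}. \tag{2}
$$
*Then every run has the following properties.*

1. ***Preservation.** The path length is at most $R$, and $\|\Pi(\theta_t-\theta_0)\|\le\delta R/\sigma$.*
2. ***Contraction.** With $c=\frac18\min\{\eta\sigma^2,\ b\sigma/(2B)\}$, for all $1\le t\le T$,*
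$$
\max\Big\{\|f(\theta_t)-y\|,\ a\|f(\psi_t)-y\|,\ \tfrac\sigma4\|\theta_t-\psi_t\|\Big\}\le\|r_0\|\,e^{-c\,\Omega_{t-1}} .
$$
3. ***Convergence.** If $T=\infty$ and $\sum_t\omega_t=\infty$, then student and teacher converge to a common point $\theta_\infty$ with $f(\theta_\infty)=y$.*

**Recovering the linear theorem.** In the notation of Asadollahzadeh et al. (2026), take $f(\mathbf W)=\mathbf W\mathbf X_I$, let $\mathcal Z$ be the range of $f$, and put $y=\mathbf W^\star_{\rm FT}\mathbf X_I$. This $y$ is the projection of their target matrix onto $\mathcal Z$, so the two losses differ by a constant. Now $\delta=0$, and (2) holds for every $\lambda$. Theorem 3.3 gives the limit $\mathbf W_I^0(\mathbf I-\mathcal P_I)+\mathbf W^\star_{\rm FT}$. Their theorem is the case $K_t=\infty$.

**Geometric interpretation.** Averaging weights instead of outputs creates an error proportional to $\delta$. A fraction $a$ of this error enters the student's target, and correcting it costs a factor $1/\sigma$ in weight space. Condition (2) keeps the gain $a\delta/\sigma$ of this feedback loop small. It permits a Jacobian variation of constant order. For weak distillation it permits much more: since one may take $\delta=2B$, it suffices that $B/\sigma\le1/(32a)$.

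### 3.3. Sharpness of the Threshold

Direct finetuning with a small step size needs no condition like (2). The averaged teacher does.

**Theorem 3.4 (Permanent Bias beyond the Threshold).** *There is an absolute constant $C_0$ such that, for every $\lambda>0$, there are a $C^\infty$ diffeomorphism $f=(f_1,f_2,f_3)$ of $\mathbb R^3$ and a point $\theta_0$ with the following properties in the least-squares case with $y=0$.*

1. *The map $f$ is $(\sigma,\delta)$-regular on all of $\mathbb R^3$ with $\frac{\lambda}{1+\lambda}\delta\le C_0\sigma$.*
2. *Direct finetuning with a small enough step size converges to $f^{-1}(0)$ from every starting point.*
3. *For all small enough $\eta$, every run with $K_t=\infty$ and $\omega_t\le\frac12$ satisfies*
$$
f_3(\psi_t)=f_3(\theta_0),\qquad f_3(\theta_t)=\frac{\lambda}{1+\lambda}f_3(\theta_0)=1+\lambda\qquad\text{for all }t\ge1 .
$$

In the third coordinate, the student keeps exactly the bias of *static* self-distillation. One encoder works simultaneously for every EMA with momentum at least $\frac12$ and for the Beta$(\frac12,\frac12)$ kernel at every horizon. For that kernel, $\kappa(\tau_t)\le\kappa(\tau_0)$ gives $\omega_t\le\frac12$. The largest Jacobian variation that guarantees bias-free convergence is therefore $\Theta\big((1+1/\lambda)\sigma\big)$, uniformly in $\lambda$.

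### 3.4. From Least Squares to InfoNCE

**Assumption 3.5 (Losses).** The task loss $\ell$ is $C^1$. The distillation loss $d$ is $C^2$ and nonnegative, with $d(z,z)=0$. For some $0<\mu\le L$, the mixed derivative $H=-\nabla_z\nabla_wd$ satisfies
$$
\|H\|_{\rm op}\le L,\qquad \langle v,Hv\rangle\ge\mu\|v\|^2\quad\text{for all }v,
$$
everywhere, and every $\mathcal E(\cdot,w)$ is $\lambda\mu$-strongly convex. We write $\chi=L/\mu$.

The task loss need not be convex or attain its infimum.

**Theorem 3.6 (Bias-Free Convergence for General Losses).** *Under Assumption 3.5, put*
$$
R_t=\frac{8\chi}{\sigma}\sqrt{\frac{(1+\Omega_t)\,\ell_0}{\lambda\mu}},
$$
*and let $f$ be $(\sigma,\delta)$-regular on $\mathcal B(R_T)$ with $\delta\le\sigma/(16\chi^2)$. Then every run has the following properties.*

1. ***Preservation.** The path length through round $t$ is at most $R_t$, and $\|\Pi(\theta_t-\theta_0)\|\le\delta R_t/\sigma$.*
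2. ***Stationarity for the task loss alone.***
$$
\sum_{1\le t<T}\min\Big\{\eta\sigma^2,\ \frac{\omega_t}{\lambda L\chi}\Big\}\,\big\|\nabla\ell(f(\theta_t))\big\|^2\le11\,\ell_0 .
$$
3. ***Optimality.** If $\ell$ is convex, then for each $\epsilon>0$ there is a finite $\Omega_\epsilon$, independent of $T$, $(\omega_t)$ and $(K_t)$, such that $\Omega_t\ge\Omega_\epsilon$ implies $\mathcal E(f(\theta_t),f(\psi_t))\le\epsilon$.*

Theorem 3.4 with $\lambda=1$ shows that $1/16$ cannot be replaced by an arbitrarily large constant here either.

**Frozen text encoder.** Let $z$ collect the unnormalized image embeddings. The logits are linear in $z$, so symmetric InfoNCE is convex. TRACER has four distillation terms. Its feature distillation is the Bregman divergence of a multiple of $\|z\|^2$. Its two KL terms, CRD and Cross-KD, are Bregman divergences of sums of log-sum-exp functions. Together these three form the Bregman divergence of a smooth $h$ with $\mu I\preceq\nabla^2h\preceq LI$, and $H=\nabla^2h(w)$. The fourth term, ICL, is a multiple of the image-to-text InfoNCE loss plus a quantity independent of the student, so it can be included in $\ell$. All three conclusions therefore apply. For a linear image encoder, they hold for every dataset and every $\lambda$.

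**Both encoders trained.** Let $z$ collect image and text embeddings, normalized inside the contrastive terms by $v\mapsto v/\sqrt{\|v\|^2+\epsilon_0}$ with $\epsilon_0>0$. InfoNCE and the sum $d_0$ of the two KL terms then have Hessians bounded by some $H_0$. Take $d=d_0+\frac{\nu}{2}\|z-w\|^2$ with $\nu\ge2H_0(1+1/\lambda)$. Assumption 3.5 holds with $\mu=\nu/2$ and $\chi=3$, so conclusions 1 and 2 apply.

**Finite-width networks.** Suppose that $J(\theta_0)J(\theta_0)^\top\succeq4\sigma^2I$ and that $J$ is $M$-Lipschitz. Then $f$ is $(\sigma,2MR)$-regular on $\mathcal B(R)$ whenever $MR\le\sigma$. For example, consider the encoder
$$
x\mapsto m^{-1/2}\sum_{j=1}^mv_j\,\varphi(\langle\theta^{(j)},x\rangle)
$$
with fixed $\|v_j\|\le1$ and $|\varphi''|\le1$, evaluated on $n$ inputs of norm at most one. Cauchy–Schwarz gives $M\le\sqrt{n/m}$. Theorems 3.3 and 3.6 therefore apply, respectively, once
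$$
m\ge\frac{2^{14}\,n\|r_0\|^2}{\sigma^4}\qquad\text{and}\qquad m\ge\frac{2^{16}\chi^6\,n\,(1+\Omega_T)\,\ell_0}{\lambda\mu\sigma^4}.
$$
The first width is independent of $\lambda$, the schedule and the horizon. For Beta kernels, the second grows only like $\log T$ (§A.5).

### 3.5. Finite-Horizon Bias and Persistence

**Theorem 3.7 (Exact Order of the Bias and the Gap).** *In the least-squares case, suppose that on $\mathcal B(4\|r_0\|/\sigma)$ the Jacobian is $M$-Lipschitz and $\sigma^2I\preceq JJ^\top\preceq B^2I$. Let $\eta(1+\lambda)B^2\le1$ and $\sum_{t\le T}\big(\frac{\omega_t}{1-\omega_t}\big)^2\le Q<\infty$. There are $c,C>0$, depending only on $\lambda,\eta,\sigma,B,Q$, such that the following holds if $M\|r_0\|\le c$. For every run and every $1\le t\le T$, each of*
$$
\|f(\theta_t)-y\|,\qquad\|f(\psi_t)-y\|,\qquad\|f(\theta_t)-f(\psi_t)\|
$$
*lies between $c\,\omega_{0|t}^{1/(1+\lambda)}\|r_0\|$ and $C\,\omega_{0|t}^{1/(1+\lambda)}\|r_0\|$.*

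*For a Beta$(\beta_1,\beta_2)$ kernel with $\beta_1,\beta_2>0$, the bound $Q$ can be chosen independently of $T$. At $t=T$, all three quantities are then $\Theta\big(T^{-\beta_1/(1+\lambda)}\|r_0\|\big)$.*

**Persistence and bias have the same order.** Asadollahzadeh et al. (2026, Appendix C.5.2) bound the terminal gap from below by $\omega_{0|T}\|\theta_T-\theta_0\|$, assuming that the student moves monotonically along a line. Theorem 3.7 makes no assumption on the trajectory and identifies the larger order $\omega_{0|T}^{1/(1+\lambda)}$. For linear encoders with exact minimization, this order can be read off their error recursion. The theorem shows that neither small curvature nor single-step training changes it. With TRACER's choices $\beta_1=\frac12$ and $\lambda=0.9$, the bias and the gap both decay like $T^{-5/19}$.

## 4. Conclusion

A weight-averaged teacher removes the static anchor bias for nonlinear encoders and for InfoNCE, and one gradient step per teacher update suffices. In the least-squares case the guarantee is governed by the ratio $\frac{\lambda}{1+\lambda}\cdot\frac{\delta}{\sigma}$. It holds below one absolute constant and can fail above another.

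**Limitations and Scope.** We analyze full-batch gradient descent, not minibatch AdamW. We do not determine the best constant in (2) or the best dependence on $\chi$. The two-sided rate concerns least squares with small curvature, and for nonconvex task losses we prove only stationarity. We do not verify the Jacobian conditions for trained CLIP models, and we make no claim about out-of-distribution accuracy.

# Appendix

## A. Additional Theoretical Details

### A.1. Elementary Estimates

For a state $(\theta,\psi)$, write
$$
z=f(\theta),\quad w=f(\psi),\quad g=z-w,\quad u=\theta-\psi,\quad F=\nabla_z\mathcal E(z,w).
$$
A subscript $t$ refers to the state $(\theta_t,\psi_t)$. A prime, as in $F_t'$, refers to the state $(\theta_t,\psi_{t-1})$ just before the teacher update. A superscript $+$ denotes the value after one step. In this subsection, $\theta$ and $\psi$ lie in a ball on which $f$ is $(\sigma,\delta)$-regular.

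**Student step.** The step is $\Delta\theta=-\eta J(\theta)^\top F$. Regularity and (1) give
$$
\|\Delta\theta\|\ge\eta\sigma\|F\|,\qquad \mathcal E-\mathcal E^+\ge\tfrac\sigma2\|F\|\,\|\Delta\theta\|. \tag{3}
$$
These inequalities do not require $\theta^+$ to lie in the ball. Since $\Pi J(\theta_0)^\top=0$, we also have
$$
\|\Pi\Delta\theta\|\le\eta\delta\|F\|\le(\delta/\sigma)\|\Delta\theta\| .
$$
Hence the bounds on $\Pi(\theta_t-\theta_0)$ in Theorems 3.3 and 3.6 follow from the path-length bounds.

**Teacher step.** An increment of $f$ along a segment equals an average of $J$ applied to that segment. Any two averages of $J$ within the ball differ by at most $\delta$. Therefore, for an update with weight $\omega$,
$$
\|J(\psi)u-g\|\le\delta\|u\|,\qquad w^+=w+\omega g+\xi\quad\text{with}\quad\|\xi\|\le\delta\omega\|u\|. \tag{4}
$$
If $J$ is $M$-Lipschitz, the same argument gives $\|\xi\|\le M\omega\|u\|^2$.

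The norm $\|u\|$ starts at zero, rises by at most $\|\Delta\theta\|$ in a student step, and falls by $\omega\|u\|$ in a teacher step. Thus $\sum_t\omega_t\|u_t'\|$ is at most the path length.

### A.2. Proof of Theorem 3.3

Put $q=w-y$. Since $F=(1+\lambda)(z-y)-\lambda q$, we have
$$
z-y=aq+bF,\qquad g=b(F-q),\qquad\mathcal E=\tfrac a2\|q\|^2+\tfrac b2\|F\|^2. \tag{5}
$$
We use the potential
$$
\Psi=a\|q\|+b\|F\|+\tfrac\sigma4\|u\| .
$$
Initially $q=F=r_0$ and $u=0$, so $\Psi_0=\|r_0\|$. Steps 1 and 2 start from a state in $\mathcal B(R)$.

**Step 1: Student steps.** Here $q$ is fixed, so (5) gives $\mathcal E-\mathcal E^+\le b\|F\|(\|F\|-\|F^+\|)$. Together with (3), this yields
$$
b\big(\|F\|-\|F^+\|\big)\ge\tfrac\sigma2\|\Delta\theta\|\ge\tfrac{\eta\sigma^2}2\|F\|, \tag{6}
$$
which is also true if $F=0$. Hence $\Psi-\Psi^+\ge\frac\sigma4\|\Delta\theta\|$.

**Step 2: Teacher steps.** Here $z$ is fixed. By (4) and (5),
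$$
q^+=(1-b\omega)q+b\omega F+\xi,\qquad F^+=(1-a\omega)F+a\omega q-\lambda\xi. \tag{7}
$$
The triangle inequality and $b\lambda=a$ give
$$
a\|q^+\|+b\|F^+\|\le a\|q\|+b\|F\|+2a\|\xi\| .
$$
Since $u^+=(1-\omega)u$, condition (2) gives
$$
\Psi-\Psi^+\ge\big(\tfrac\sigma4-2a\delta\big)\omega\|u\|\ge\tfrac\sigma8\omega\|u\| .
$$

**Step 3: Confinement.** By induction over the steps, $\Psi$ plus $\sigma/4$ times the path length so far is at most $\|r_0\|$. Indeed, this inequality keeps the student in $\mathcal B(R)$. The teacher stays there by convexity, so Steps 1 and 2 apply to the next step. If $K_t=\infty$, finite length shows that the limit exists, and the inequalities pass to it by continuity. This proves part 1.

**Step 4: Contraction.** By (5), $a\|q\|\le a\|F\|+\lambda\|g\|$. As $\|g\|\le B\|u\|$ and $\sigma\le B$, we get $\Psi\le\|F\|+(B/b)\|u\|$. Counting the teacher update of round $t$ and the first student step of round $t+1$,
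$$
\Psi_t'-\Psi_{t+1}'\ge\tfrac\sigma8\omega_t\|u_t\|+\tfrac{\eta\sigma^2}4\|F_t\|\ge2c\,\omega_t\Psi_t\ge2c\,\omega_t\Psi_{t+1}' .
$$
Since $2c\omega_t\le1$, we have $(1+2c\omega_t)^{-1}\le e^{-c\omega_t}$. Hence $\Psi_t\le\Psi_t'\le\|r_0\|e^{-c\Omega_{t-1}}$. By (5), $\Psi_t$ dominates the three quantities in part 2. Finite path length makes $\theta_t$ converge, so part 3 follows from part 2. ∎

### A.3. Proof of Theorem 3.4

We build an encoder for which the teacher stays in an annulus while the student circles outside it.

**Step 1: Construction.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For $\zeta\in\mathbb C$, write $r=|\zeta|$ and $\hat\zeta=\zeta/r$. Fix $\phi\in(0,\pi/2)$ with $\cos\phi=\frac14$. Choose the following smooth functions, independently of $\lambda$:

- $\Gamma:\mathbb C\to[0,1]$, equal to $1$ for $r\le\frac45$ and to $0$ for $r\ge1$.
- $s:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
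- Nondecreasing $\nu_1,\nu_2$ on $[0,\infty)$, proportional to $r$ near $0$ and eventually constant, with $\nu_1(r)=r$ for $r\le2$ and $\nu_2(r)=1$ for $r\ge\frac14$.

Define
$$
G_p(r)=r+3(1-s(p))\,\nu_1(r)+\frac4a\,s(p)\,e^{i\phi}\,\nu_2(r),
$$
$$
f(\zeta,x)=\Big(G_p(r)\,\hat\zeta,\ \frac{p+\lambda}{a}\Big),\qquad\text{where }p=x+\Gamma(\zeta).
$$
For fixed $p$, the first component is linear in $\zeta$ near $0$, so $f$ is smooth. Its first and second derivatives are bounded.

**Step 2: Regularity.** In this step $C$ denotes absolute constants. The shear $(\zeta,x)\mapsto(\zeta,p)$ and its inverse are $C$-Lipschitz, so we may work in the variables $(\zeta,p)$.

Let $D$ be the derivative of $\zeta\mapsto G_p(r)\hat\zeta$. It maps the radial and tangential unit vectors to $G_p'(r)\hat\zeta$ and $iG_p(r)\hat\zeta/r$. Both $G_p'(r)$ and $G_p(r)/r$ have real part at least $1$ and argument in $[0,\phi]$. The two images therefore have length at least $1$, and the cosine of the angle between them is at most $\sin\phi$ in absolute value. Thus
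$$
\sigma_{\min}(D)^2\ge1-\sin\phi\ge\tfrac1{36},
$$
also at $\zeta=0$ by continuity. The same facts show that $|G_p(r)|$ increases strictly from $0$ to $\infty$. Since the planar map commutes with rotations, it is bijective. Hence $f$ is a diffeomorphism.

Let $k=\partial_pG_p(r)\,\hat\zeta$. We have $\|D\|_{\rm op}\le C/a$ and $\|k\|\le C/a$. The Jacobian in $(\zeta,p)$ and its inverse are
$$
\begin{pmatrix}D&k\\0&1/a\end{pmatrix},\qquad\begin{pmatrix}D^{-1}&-aD^{-1}k\\0&a\end{pmatrix}.
$$
Their norms are at most $C/a$ and $C$. So $f$ is $(1/C,\,2C/a)$-regular on $\mathbb R^3$, which proves part 1.

**Step 3: The inner problem.** Suppose that a round starts with student and teacher in a fixed compact set. For small $\eta$, the Taylor bound (14) in §A.6 gives (1) at the first step. By (6), which does not use (2), $\|F\|$ then decreases, so (1) continues to hold. Inequality (6) also shows that $F\to0$ along a path of finite length. By (5), the round ends at
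$$
\theta_t=f^{-1}\big(af(\psi_{t-1})\big).
$$
The same argument without the distillation term proves part 2.

**Step 4: An invariant annulus.** Let $\mathcal A=\{(\zeta,0):\frac14\le r\le\frac45\}$ and $\theta_0=(\frac12,0)\in\mathcal A$. At $\psi=(\zeta,0)\in\mathcal A$ we have $p=1$, so
$$
af(\psi)=\big(a\zeta+4e^{i\phi}\hat\zeta,\ 1+\lambda\big).
$$
Put $\zeta_*=\frac a4\zeta+e^{i\phi}\hat\zeta$. Then $1\le|\zeta_*|\le\frac65$. The point $(\zeta_*,0)$ thus has $p=0$, and
$$
f(\zeta_*,0)=(4\zeta_*,\ \lambda/a)=af(\psi).
$$
So the student moves to $(\zeta_*,0)$. The next teacher has $x=0$ and radius
$$
r^+=\big|(1-\omega+\omega a/4)\,r+\omega e^{i\phi}\big| .
$$

Taking the real part gives $r^+\ge(1-\omega)r+\omega/4\ge\frac14$. For the upper bound, $r^+$ is convex in $\omega$ and equals $r\le\frac45$ at $\omega=0$. At $\omega=\frac12$, the first summand is at most $\frac58\cdot\frac45=\frac12$, so
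$$
(r^+)^2\le\tfrac14+\tfrac18+\tfrac14<\big(\tfrac45\big)^2 .
$$
By induction, the teacher stays in $\mathcal A$ whenever all $\omega_t\le\frac12$, and both models stay in a fixed compact set. On $\mathcal A$ we have $f_3=(1+\lambda)/a$, which proves part 3. ∎

### A.4. Proof of Theorem 3.6

The objective $\mathcal E$ can increase during a teacher update, because $u$ may be large while $g$ is small. We add a term that controls $u$ and that student steps cannot increase by much.

**Step 1: The potential.** Both partial gradients of $d$ vanish on the diagonal, where $d$ is minimal. Integrating the mixed derivative from the diagonal gives
$$
\|\nabla_zd\|,\ \|\nabla_wd\|\le L\|g\|,\qquad\langle\nabla_wd,g\rangle\le-\mu\|g\|^2,\qquad d\le\tfrac L2\|g\|^2. \tag{8}
$$
Let $\hat z(w)$ minimize $\mathcal E(\cdot,w)$, and define $\rho\ge0$ by
$$
\tfrac{\lambda\mu}2\rho^2=\mathcal E(z,w)-\mathcal E(\hat z(w),w).
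$$
Strong convexity gives $\|z-\hat z(w)\|\le\rho$ and $\|F\|\ge\lambda\mu\rho$.

We claim that $\rho$ is $\chi$-Lipschitz in $w$. Fix $z$, take $w_1,w_2$ with values $\rho_1,\rho_2$, and write $\hat z_1=\hat z(w_1)$. The bound on $H$ gives
$$
\mathcal E(z,w_1)-\mathcal E(\hat z_1,w_1)\le\mathcal E(z,w_2)-\mathcal E(\hat z_1,w_2)+\lambda L\|z-\hat z_1\|\,\|w_1-w_2\| .
$$
Hence $\rho_1^2-\rho_2^2\le2\chi\rho_1\|w_1-w_2\|$, and likewise with the indices exchanged. So $\rho$ is $2\chi$-Lipschitz. Letting $w_2\to w_1$ shows that its slope is at most $\chi$ wherever it is positive, and the claim follows.

Put $\varepsilon=1/(16\chi^2)$, so that $\delta\le\varepsilon\sigma$, and define
$$
U=\sigma\|u\|,\qquad N=\min\{U+2\rho,\ 2U\},\qquad\Phi=\mathcal E+\frac{\lambda\mu}{128\chi^2}N^2,\qquad Y=\|g\|+\varepsilon U .
$$
Then $U\le N\le2U$ and $\Phi_0=\ell_0$. Steps 2 and 3 start from a state in $\mathcal B(R_T)$.

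**Step 2: Student steps.** We have
$$
\mathcal E-\mathcal E^+=\tfrac{\lambda\mu}2\big(\rho^2-(\rho^+)^2\big)\le\lambda\mu\rho(\rho-\rho^+).
$$
Combining this with (3) and $\|F\|\ge\lambda\mu\rho$ gives
$$
\sigma\|\Delta\theta\|\le2(\rho-\rho^+). \tag{9}
$$
This also holds if $\rho=0$, since then $F=0$. In particular, $U+2\rho$ does not increase.

If $U\ge2\rho$, it follows that $N^+\le N$. If $U<2\rho$, then $N=2U$, both $N$ and $N^+$ are at most $4\rho$, and $N^+-N\le4(\rho-\rho^+)$. In both cases,
$$
(N^+)^2-N^2\le32\rho(\rho-\rho^+)\le32\big(\rho^2-(\rho^+)^2\big)=\frac{64}{\lambda\mu}(\mathcal E-\mathcal E^+).
$$
Since $\chi\ge1$, we conclude from (3) that
$$
\Phi-\Phi^+\ge\tfrac12(\mathcal E-\mathcal E^+)\ge\tfrac{\eta\sigma^2}4\|F\|^2. \tag{10}
$$

**Step 3: Teacher steps.** Traverse the update of round $t$ along
$$
\psi(s)=\theta_t-e^{-s}u_t',\qquad 0\le s\le s_t=-\log(1-\omega_t),
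$$
taking a limit if $\omega_t=1$. All quantities below are locally Lipschitz in $s$, and the differential inequalities hold almost everywhere. We have $\dot U=-U$. By (4), $\dot w=g+e$ with $\|e\|\le\varepsilon U$. So (8) gives
$$
\dot{\mathcal E}\le-\lambda\mu\|g\|^2+\lambda L\varepsilon\|g\|U\le\lambda\mu\Big(-\frac12\|g\|^2+\frac{U^2}{512\chi^2}\Big).
$$
Where $N=2U$, the derivative of $N^2$ is $-8U^2$. Where $N=U+2\rho$, Step 1 gives
$$
\dot N\le-U+2\chi(\|g\|+\varepsilon U)\le-\tfrac34U+2\chi\|g\| .
$$
Using $U\le N\le2U$, we obtain in both cases
$$
\frac{d}{ds}N^2\le-\tfrac32U^2+8\chi U\|g\|\le-\tfrac12U^2+16\chi^2\|g\|^2 .
$$
Adding the two estimates,
$$
\dot\Phi\le-\lambda\mu\Big(\frac38\|g\|^2+\frac{U^2}{512\chi^2}\Big)\le-\frac3{16}\lambda\mu Y^2 .
$$

Let $D_t=\Phi_t'-\Phi_t$ be the resulting drop. We bound it from below in two ways. First, $\dot g=-g-e$ shows that $Y$ is nonincreasing in $s$, and $s_t\ge\omega_t$. Second, both $w_t-w_{t-1}$ and $\omega_te^sg(s)$ are averages of $J$ applied to $\omega_tu_t'$. Hence $\|w_t-w_{t-1}\|\le\omega_te^sY(s)$ for every $s$, while $\int_0^{s_t}e^{-2s}\,ds\ge\omega_t/2$. These two observations give
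$$
D_t\ge\frac3{16}\lambda\mu\,\omega_tY_t^2,\qquad\|w_t-w_{t-1}\|^2\le\frac{32}{3\lambda\mu}\,\omega_tD_t. \tag{11}
$$

**Step 4: Confinement.** As long as all steps have started in the ball, $\Phi$ is nonincreasing and $\sum_kD_k\le\ell_0$. By (9) and the Lipschitz property of $\rho$, the path length $\Lambda$ at any moment of round $t$ satisfies
$$
\sigma\Lambda\le2\rho_0+2\chi\sum_{k<t}\|w_k-w_{k-1}\|\le2\chi\sqrt{\frac{\ell_0}{\lambda\mu}}\Big(\sqrt2+\sqrt{\tfrac{32}3\Omega_t}\Big)\le\sigma R_t .
$$
Here we used $\rho_0^2\le2\ell_0/(\lambda\mu)$, (11) and Cauchy–Schwarz. So the next step also starts in the ball. Induction, with limits handled as in §A.2, proves part 1.

**Step 5: Stationarity.** Summing (10) and (11) gives
$$
\sum_{1\le t<T}\Big(\frac{\eta\sigma^2}4\|F_t\|^2+\frac3{16}\lambda\mu\,\omega_tY_t^2\Big)\le\ell_0. \tag{12}
$$
By (8), $\|\nabla\ell(z_t)\|^2\le2\|F_t\|^2+2\lambda^2L^2Y_t^2$. The $t$-th term in part 2 is therefore at most $2\eta\sigma^2\|F_t\|^2+2\lambda\mu\omega_tY_t^2$. By (12), these terms sum to at most $\frac{32}3\ell_0$.

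**Step 6: Convex losses.** The constants $C_i>0$ below are independent of $T$, $(\omega_t)$ and $(K_t)$. Choose $x\in\mathcal Z$ with $\ell(x)\le\epsilon/2$, and suppose that $\Phi_t>\epsilon$. By (8), $\Phi_k\le\ell(z_k)+C_1Y_k^2$. Monotonicity of $\Phi$ and convexity of $\ell$ give, for $1\le k<t$,
$$
\frac\epsilon2\le\|\nabla\ell(z_k)\|\,\|z_k-x\|+C_1Y_k^2 .
$$
By part 1, $\|z_k-x\|\le\|z_0-x\|+BR_k\le C_2\sqrt{1+\Omega_k}$. Consequently,
$$
\frac1{1+\Omega_k}\le C_3\big(\|\nabla\ell(z_k)\|^2+Y_k^2\big).
$$
Multiply by $\omega_k\le1$ and sum. Step 5 yields
$$
\tfrac12\log(1+\Omega_{t-1})\le\sum_{1\le k<t}\frac{\omega_k}{1+\Omega_k}\le C_4 .
$$
Thus $\Omega_t\le e^{2C_4}$. Since $\mathcal E\le\Phi$, any larger $\Omega_\epsilon$ satisfies part 3. ∎

### A.5. Proof of Theorem 3.7

We compare the run with its linearization and show that the *relative* error stays small at all times. Constants $c,C$ depend only on $\lambda,\eta,\sigma,B,Q$. Put
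$$
R=\frac{4\|r_0\|}{\sigma},\qquad\delta=2MR,\qquad\gamma=\frac{\eta\sigma^2}{2b}\le\frac12,\qquad\pi_t=\prod_{k=1}^t(1-b\omega_k).
$$
By hypothesis we may take $\delta$ as small as needed, so Theorem 3.3 applies. Since
$$
|\log(1-b\omega)-b\log(1-\omega)|\le\frac{\omega^2}{(1-\omega)^2},
$$
the ratio $\pi_t/\omega_{0|t}^{\,b}$ lies in $[e^{-Q},e^Q]$. It suffices to prove the bounds with $\pi_t$, and for finite $T$.

**Lemma A.1 (Two-Component Recursion).** *Suppose that nonnegative sequences satisfy, for $1\le t\le T$,*
$$
v_t'\le(1-\gamma)v_{t-1}+\epsilon_t',\qquad x_t\le(1-b\omega_t)x_{t-1}+\omega_tv_t'+\epsilon_t,\qquad v_t\le v_t'+\omega_tx_{t-1}+\epsilon_t .
$$
*Then*
$$
\max_{t\le T}\frac{x_t^2+v_t^2}{\pi_t^2}+\sum_{t=1}^T\frac{v_{t-1}^2}{\pi_t^2}\le C\bigg[x_0^2+v_0^2+\sum_{t=1}^T\frac{\epsilon_t'^2}{\pi_t^2}+\Big(\sum_{t=1}^T\frac{\epsilon_t}{\pi_t}\Big)^2\bigg].
$$

*Proof.* Abbreviate $\omega=\omega_t$, $x=x_{t-1}$, $v=v_{t-1}$ and $v'=v_t'$. Let $x_*=(1-b\omega)x+\omega v'$ and $v_*=v'+\omega x$. Then
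$$
x_*^2+v_*^2\le(1-b\omega)^2x^2+v'^2+4\omega xv'+\omega^2(x^2+v'^2).
$$
We use the three inequalities
$$
4\omega xv'\le\tfrac\gamma4v'^2+\tfrac{16}\gamma\omega^2x^2,\qquad v'^2\le(1-\gamma)v^2+\tfrac1\gamma\epsilon_t'^2,\qquad1-\tfrac\gamma4\le(1-b\omega)^2+\tfrac4\gamma\omega^2 .
$$
They give
$$
x_*^2+v_*^2+\tfrac\gamma2v^2\le\big((1-b\omega)^2+C\omega^2\big)(x^2+v^2)+C\epsilon_t'^2 .
$$
Also $x_t^2\le x_*^2+2x_t\epsilon_t$ and $v_t^2\le v_*^2+2v_t\epsilon_t$. Set $Z_t=(x_t^2+v_t^2)^{1/2}/\pi_t$. As $1-b\omega\ge a$,
$$
Z_t^2+\frac{\gamma v_{t-1}^2}{2\pi_t^2}\le(1+C\omega_t^2)Z_{t-1}^2+C\frac{\epsilon_t'^2}{\pi_t^2}+4Z_t\frac{\epsilon_t}{\pi_t}.
$$
Divide by $\prod_{k\le t}(1+C\omega_k^2)\in[1,e^{CQ}]$ and telescope. The last terms contribute at most $C(\max_tZ_t)\sum_t\epsilon_t/\pi_t$. This is at most $\frac12\max_tZ_t^2+C(\sum_t\epsilon_t/\pi_t)^2$, and the lemma follows. ∎

**Step 1: Upper bounds.** Let $\xi_t$ be the error in (7), and put $\epsilon_t=(1+\lambda)\|\xi_t\|$ and $S=\sum_t\epsilon_t/\pi_t$. By (6) and (7), Lemma A.1 applies to $x_t=\|q_t\|$, $v_t=\|F_t\|$ and $v_t'=\|F_t'\|$ with $\epsilon_t'=0$. It gives
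$$
\|q_t\|+\|F_t\|\le C\pi_t(\|r_0\|+S),\qquad\sum_t\frac{\|F_{t-1}\|^2}{\pi_t^2}\le C(\|r_0\|+S)^2. \tag{13}
$$

To bound $S$, let $h=\|u\|+\frac{2b}\sigma\|F\|$. By (6), student steps do not increase $h$. By (7),
$$
h_t\le(1-\omega_t)h_{t-1}+C\omega_t\big(\|q_{t-1}\|+\|F_{t-1}\|\big)+C\epsilon_t .
$$
Since $1-\omega\le(1-a\omega)(1-b\omega)$, this and (13) imply
$$
\frac{h_t}{\pi_t}\le(1-a\omega_t)\frac{h_{t-1}}{\pi_{t-1}}+C\omega_t(\|r_0\|+S)+C\frac{\epsilon_t}{\pi_t}.
$$
Iterating gives $h_t\le C\pi_t(\|r_0\|+S)$. By §A.1, $\|\xi_t\|\le M\omega_t\|u_t'\|\,h_{t-1}$ and $\sum_t\omega_t\|u_t'\|\le R$. Hence $S\le C\delta(\|r_0\|+S)$, and for small $\delta$ we get $S\le C\delta\|r_0\|$. Now (13) and (5) give the three upper bounds.

**Step 2: The linearized run.** Let $A=I-\eta(1+\lambda)J(\theta_0)J(\theta_0)^\top$, so that $0\preceq A\preceq(1-\gamma)I$. Set $\bar q_0=\bar F_0=r_0$ and $\bar F_t'=A^{K_t}\bar F_{t-1}$, with $A^\infty=0$. Define $(\bar q_t,\bar F_t)$ from $(\bar q_{t-1},\bar F_t')$ by (7) with $\xi=0$.

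Choose an orthonormal eigenbasis of $A$ in which $r_0$ has nonnegative coordinates. By induction, the following hold coordinatewise:
$$
\bar F_t\ge0,\qquad\bar q_t\ge\pi_tr_0,\qquad\bar q_t-\bar F_t=(1-\omega_t)(\bar q_{t-1}-\bar F_t')\ge(1-\omega_t)\gamma\,\bar q_{t-1}.
$$
Since $1-\omega_t\ge1/(1+\sqrt Q)$, each of the vectors $a\bar q_t+b\bar F_t$, $\bar q_t$ and $b(\bar F_t-\bar q_t)$ has norm at least $c\pi_t\|r_0\|$.

**Step 3: Lower bounds.** A student step of the true run gives $F^+=F-\eta(1+\lambda)\bar JJ(\theta)^\top F$, where $\bar J$ is the average of $J$ along the step. By regularity and (6),
$$
\|F^+-AF\|\le2\eta(1+\lambda)B\delta\|F\|\le C\delta\big(\|F\|-\|F^+\|\big).
$$
Summing within a round and using $\|A\|_{\rm op}\le1$ gives $\|F_t'-A^{K_t}F_{t-1}\|\le C\delta\|F_{t-1}\|$.

Apply Lemma A.1 to $x_t=\|q_t-\bar q_t\|$, $v_t=\|F_t-\bar F_t\|$ and $v_t'=\|F_t'-\bar F_t'\|$. Here $x_0=v_0=0$, $\epsilon_t'=C\delta\|F_{t-1}\|$, and $\epsilon_t$ is as in Step 1. By (13) and $S\le C\delta\|r_0\|$,
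$$
\|q_t-\bar q_t\|+\|F_t-\bar F_t\|\le C\delta\,\pi_t\|r_0\| .
$$
For small $\delta$, Step 2 and (5) give the three lower bounds.

**Step 4: Beta kernels.** Let $\alpha_k=\tau_k^{\beta_1-1}(1-\tau_k)^{\beta_2-1}$ and $\Sigma_t=\sum_{k=0}^t\alpha_k$. Then
$$
\frac{\omega_t}{1-\omega_t}=\frac{\alpha_t}{\Sigma_{t-1}},\qquad\omega_{0|T}=\frac{\alpha_0}{\Sigma_T}.
$$
Implied constants now depend only on $\beta_1$ and $\beta_2$. For $k\le T/2$ we have $\alpha_k\asymp((k+1)/T)^{\beta_1-1}$, and the symmetric estimate holds for $k>T/2$.

Hence $\alpha_t/\Sigma_{t-1}=O(1/t)$ for $t\le T/2$. For $t>T/2$ we have $\Sigma_{t-1}\asymp\Sigma_T\asymp T$, so these ratios have bounded sum and thus bounded sum of squares. Therefore $Q=O(1)$. Finally, $\omega_{0|T}\asymp T^{-\beta_1}$, and consequently $\Omega_T=\beta_1\log T+O(1)$. ∎

### A.6. An Explicit Step Size

Let $R$ be the radius in Theorem 3.3 or 3.6. Suppose that $\nabla_z\mathcal E(\cdot,w)$ is $L'$-Lipschitz for every $w$. Suppose also that $\|J\|_{\rm op}\le B$ and $J$ is $M$-Lipschitz on $\mathcal B(2R)$. For a step within that ball, Taylor's theorem gives
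$$
\mathcal L_t(\theta+\Delta\theta)\le\mathcal L_t(\theta)+\langle\nabla\mathcal L_t(\theta),\Delta\theta\rangle+\tfrac12\big(L'B^2+M\|F\|\big)\|\Delta\theta\|^2. \tag{14}
$$

As long as the earlier steps satisfy (1), the potentials give a bound $\|F\|\le F_{\max}$. In Theorem 3.3, $b\|F\|\le\Psi$ allows $F_{\max}=(1+\lambda)\|r_0\|$, with $L'=1+\lambda$. In Theorem 3.6, $\|F\|^2\le2L'\mathcal E$ allows $F_{\max}=\sqrt{2L'\ell_0}$, with $L'\ge\lambda\mu$. Take
$$
\eta\le\frac1{L'B^2+MF_{\max}} .
$$
The next step has length at most $F_{\max}/(L'B)\le R$, so (14) applies and gives (1). By induction, (1) holds throughout the run.
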